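# Improving Repeated Robust Decisions without Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** A maxmin decision-maker observes independent but possibly non-identical experiments. Cheng (2026) shows that revising the set of possible processes improves the true payoff in all decision problems only if the truth is effectively identified. This paper studies repeated decisions. Outcomes are finite, payoffs are bounded and depend on the next outcome, and the possible marginals form a fixed compact convex set with nonempty interior. A single randomized rule retains the truth whenever a given inference method does. In every decision problem and under every process, its expected loss against ignoring the data is $O(\sqrt T)$ over $T$ dates. For models in which an unknown parameter confines the marginals to a convex set, I determine the smallest sets that a truth-retaining rule without long-run losses can reach under interior i.i.d. processes. The rule reaches them. If these convex sets have nonempty interiors covering the interior of the initial set, every such rule that ignores the order of the observations learns nothing, on average over dates and i.i.d. processes.

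## 1 Introduction

A decision-maker (DM) who does not know the data-generating process (DGP) may maximize the worst-case expected payoff over a set of candidates (Gilboa and Schmeidler, 1989). Data can be used to shrink this set. Cheng (2026) calls the revision an *objective improvement* if the resulting decision does better, under the true DGP, than the benchmark decision made without data. The revision may depend on the data but not on the decision problem, as when an agency publishes one set of estimates for many users.

For the class of all decision problems, Cheng obtains an impossibility. The revised set must be the initial set contracted toward the true DGP, so it can serve at most one truth. When experiments are non-identical, the data generally cannot reveal that truth.

This conclusion concerns a single decision, whereas a DM who receives a stream of data usually acts many times. Can one revision rule retain the truth and avoid long-run losses in every repeated decision problem? If so, how much can it learn?

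**Example (Introductory Example).** The $i$-th flip of a coin shows heads with probability $\frac78\theta+\frac18\psi_i$, where $\theta,\psi_1,\psi_2,\ldots\in[0,1]$ are unknown. Initially, the probability of heads on the next flip may be anywhere in $[0,1]$. Suppose it always equals $1/4$. Cheng's empirical distribution method, with vanishing tolerance, eventually reports approximately $[1/8,3/8]$.

Before each flip the DM chooses between $f=(17,1)$ and $g=(0,6)$, where the first entry is the payoff from heads.

| Set of probabilities | Worst case of $f$ | Worst case of $g$ | Choice | True payoff |
|---|---|---|---|---|
| $[0,1]$ | $1$ | $0$ | $f$ | $5$ |
| $[1/8,3/8]$ | $3$ | $3.75$ | $g$ | $4.5$ |
| $[1/8,5/8]$ | $3$ | $2.25$ | $f$ | $5$ |

The correct inference $[1/8,3/8]$ costs the DM $1/2$ per date forever. The rule developed below converges to $[1/8,5/8]$ instead. It has no long-run loss in any repeated bet on the next flip, however the $\psi_i$ vary. No truth-retaining rule with that property converges to a smaller interval.

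Throughout, outcomes are finite, the same problem is repeated, payoffs depend on the next outcome, and the possible marginals form a fixed compact convex set with nonempty interior. Theorem 1 shows how to enlarge the sets reported by any inference method so that the expected cumulative loss is $O(\sqrt T)$, uniformly over DGPs and over problems with payoffs in $[0,1]$. The resulting **ratchet rule** treats the sample as if some observations were hidden. Within each block of dates, the number of hidden observations may rise but never fall.

The remaining results concern models in which an unknown parameter confines all marginals to a convex set. They apply to rules that retain the truth and avoid long-run losses.

Theorem 2 gives the exact limit of learning under an i.i.d. process with an interior marginal $p$. It is the smallest contraction of the initial set toward $p$ that covers the identified set. The ratchet rule attains this limit, and it can be made deterministic when all marginals have full support.

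Theorem 3 shows that the order of the observations is indispensable. Suppose the parameters' sets of marginals have nonempty interiors that cover the interior of the initial set, as in the example. A rule that uses only the sample size and the empirical distribution must then asymptotically report the initial set, on average over dates and i.i.d. processes. This happens although the model is invariant to permuting the experiments.

Finally, Theorem 4 shows that the order $\sqrt T$ cannot be improved by any rule that learns under some interior i.i.d. process.

**Outline.** Section 2 describes the environment, and Section 3 constructs the ratchet rule. Section 4 establishes the limits on learning, which Section 5 computes in a standard model. Section 6 discusses related work. Proofs are in the Appendix.

## 2 The Decision Environment

The outcome set $S$ has $k\geq2$ elements. Distributions on $S$ are vectors in the simplex $\Delta(S)\subset\mathbb R^S$. Write $e_s$ for the unit vectors and $|\cdot|$ for the $\ell_1$ norm. Interiors are taken in the hyperplane containing $\Delta(S)$.

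A DGP is a product measure $P=P_1\times P_2\times\cdots$ on $S^\infty$, and $p^\infty$ is the i.i.d. DGP with marginal $p$. The DM knows that the truth lies in an *initial set* $\mathcal P$.

**Assumption 1.** There is a compact convex set $C\subseteq\Delta(S)$ with nonempty interior such that $\{P_i:P\in\mathcal P\}=C$ for every $i$.

This assumption is maintained throughout. Let $\mathcal K$ be the family of nonempty compact convex subsets of $C$. It is compact under the Hausdorff distance $d_H$. Each $R\in\mathcal K$ is determined by its worst-case payoffs
$$U_R(f)=\min_{q\in R}f\cdot q,\qquad f\in\mathbb R^S,$$
which are continuous in $R$.

A *decision problem* is a nonempty compact set $D\subseteq[0,1]^S$ of acts. Any bounded problem takes this form after a common positive affine transformation of payoffs. Let $c(D,R)$ maximize $U_R$ over $D$, with any fixed measurable tie-breaking. The *benchmark decision* is $c(D)=c(D,C)$.

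At each date $N\geq1$, the DM has observed $\omega^N=(\omega_1,\ldots,\omega_N)$. A *revision rule* specifies a set $R_N\in\mathcal K$ as a measurable function of $\omega^N$ and of a randomization device $\xi$ independent of the data. It does not depend on $D$. The DM chooses $c(D,R_N)$, whose payoff is determined by $\omega_{N+1}$. Expectations $\mathbb E_P$ are over the data and $\xi$, and the subscript $p$ abbreviates $p^\infty$.

In Cheng's terms, the data-revised set is $\{P\in\mathcal P:P_{N+1}\in R_N\}$. Conversely, any data-revised set determines $R_N$ as the closed convex hull of its next marginals. An empty revised set is replaced by $C$.

**Definition 1.** A rule **accommodates the truth** if, under every $P\in\mathcal P$, almost surely $P_{N+1}\in R_N$ for all large $N$.

The expected cumulative gain over the benchmark is
$$G_T(D,P)=\sum_{N=1}^T\mathbb E_P\big[(c(D,R_N)-c(D))\cdot P_{N+1}\big].$$

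**Definition 2.** A rule **improves in the long run** if $\liminf_T G_T(D,P)/T\geq0$ for every decision problem $D$ and every $P\in\mathcal P$.

The two requirements serve different purposes. Accommodation protects each date separately. For instance, $P_{N+1}\in R_N$ ensures a true expected payoff of at least the benchmark's worst case (Cheng, 2026, Proposition 1). Long-run improvement compares the DM with the benchmark's *true* payoff. The rule $R_N\equiv C$ meets both requirements, so the issue is how small the sets can be.

For $t\in[0,1]$, define the *contraction* of $C$ with center $p$ and ratio $t$ by
$$H(p,t)=(1-t)p+tC.$$
Its worst-case payoffs are
$$U_{H(p,t)}(f)=(1-t)f\cdot p+tU_C(f).\tag{1}$$
If $p\in C$, these sets lie in $C$ and increase with $t$. If $p\in\operatorname{int}C$ and $t<t'$, then $H(p,t)\subset\operatorname{int}H(p,t')$.

## 3 Long-Run Objective Improvements

Fix a deterministic *base rule* $Q_N\in\mathcal K$, such as either of Cheng's inference methods. I enlarge $Q_N$ to a set of the form
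$$M(y,\lambda)=\frac{y+\lambda C}{|y|+\lambda}=H\Big(\frac y{|y|},\frac{\lambda}{|y|+\lambda}\Big),\qquad M(y,\infty)=C.$$
Here $y$ is a nonzero vector of nonnegative counts, and $\lambda$ is a number of hidden observations whose frequencies may be anywhere in $C$. For $C=\Delta(S)$, this is the predictive set of Walley's (1996) imprecise Dirichlet model.

For $b\geq0$, *block* $b$ consists of the dates $4^b\leq N<4^{b+1}$. At such a date, the *window* consists of the observations $\omega_i$ with $4^b-2^b<i\leq N$. Let $x_N$ be its vector of outcome counts, and put
$$m_N=|x_N|,\qquad\sigma_N=\sqrt{m_N/k}.$$
Then $\sqrt N\leq m_N\leq N$.

Call $\lambda\in[0,\infty]$ *adequate at $N$* if
$$Q_N\subseteq M(x_N+\sigma_Nz,\lambda)\subseteq C\qquad\text{for all }z\in[0,1]^S.$$
The adequate values form an interval $[\underline\lambda_N,\infty]$. Indeed, the condition is closed and holds at $\infty$. Moreover, $H(p,t)\subseteq C$ with $t<1$ forces $p\in C$, so increasing $\lambda$ preserves adequacy.

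**Definition 3.** The **ratchet rule** draws $Z$ uniformly from $[0,1]^S$ and, at date $N$ in block $b$, reports
$$R_N=M(x_N+\sigma_NZ,\lambda_N),\qquad\lambda_N=\max_{4^b\leq n\leq N}\underline\lambda_n.$$
Its center and ratio are denoted by $p_N$ and $t_N$, so that $R_N=H(p_N,t_N)$.

**Theorem 1.** *For every base rule, the ratchet rule has the following properties.*

*(i) $Q_N\subseteq R_N$ at every date.*

*(ii) $G_T(D,P)\geq-9\sqrt{kT}$ for every $D$, every $P\in\mathcal P$, and every $T$.*

*(iii) Fix an outcome sequence and $t\in[0,1]$. Suppose every limit point $(p,Q)$ of $(x_N/m_N,Q_N)$ satisfies $p\in\operatorname{int}C$ and $Q\subseteq H(p,t)$. Then $\limsup_Nt_N\leq t$.*

By (i), the rule inherits every coverage guarantee of the base rule. By (ii), it improves in the long run. Part (iii) bounds the enlargement and is shown to be sharp in the next section.

To see why identification is unnecessary, note from (1) that the DM maximizes the total payoff on the perturbed window, less $\lambda_N$ times the worst-case payoff given up relative to the benchmark. The benchmark pays no such penalty. As long as the penalty never falls, a departure from the benchmark must be earned by past performance, and a no-regret argument applies. The center $p_N$ need not approach $P_{N+1}$. Restarting in each block prevents an early large value of $\underline\lambda_N$ from binding forever.

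## 4 Limits on Revision Rules

The lower bounds require a description of what the data can reveal. I use the structure studied by Epstein and Schneider (2007), which is maintained throughout this section.

**Assumption 2.** $\mathcal P=\bigcup_{\theta\in\Theta}C_\theta^\infty$, where $\{C_\theta:\theta\in\Theta\}$ is a closed subfamily of $\mathcal K$ with union $C$, and $C_\theta^\infty=\{P:P_i\in C_\theta\text{ for all }i\}$.

### 4.1 The Smallest Attainable Sets

For $p\in C$, define the *identified set* and its covering ratio by
$$I(p)=\bigcup_{\theta:\,p\in C_\theta}C_\theta,\qquad\tau(p)=\min\{t\in[0,1]:I(p)\subseteq H(p,t)\}.$$
As the base rule, take the empirical distribution method applied to the window:
$$Q_N=\overline{\operatorname{co}}\bigcup\big\{C_\theta:\operatorname{dist}(x_N/m_N,C_\theta)\leq m_N^{-1/3}\big\},\tag{2}$$
with $Q_N=C$ if no parameter qualifies.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold.*

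*(i) If a rule accommodates the truth and improves in the long run, then for every $p\in\operatorname{int}C$,*
$$\frac1T\sum_{N=1}^T\mathbb E_p\Big[\min_{t\in[\tau(p),1]}d_H\big(R_N,H(p,t)\big)\Big]\longrightarrow0.$$

*(ii) The ratchet rule with base rule (2) accommodates the truth and improves in the long run. For every $p\in\operatorname{int}C$, it satisfies $R_N\to H(p,\tau(p))$ almost surely under $p^\infty$.*

*(iii) Let $C_\theta\subset\operatorname{int}C$ and $\bar\tau_\theta=\sup_{p\in C_\theta}\tau(p)$. Under every $P\in C_\theta^\infty$, the same rule satisfies $\limsup_Nt_N\leq\bar\tau_\theta$ almost surely. If $\bar\tau_\theta<1$, some $D$ has $\liminf_TG_T(D,P)/T>0$ for all these $P$.*

Part (i) determines both the shape and the minimal size of the revised sets. Long-run improvement forces them toward contractions centered at the frequency, and accommodation forces them to cover the identified set. Part (iii) shows that learning does not depend on stable frequencies. Its bound is the best one valid throughout $C_\theta^\infty$, by part (i).

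The statements about $p^\infty$ also describe heterogeneous processes. If the marginals are drawn independently from a distribution on $C_\theta$ with mean $p\in\operatorname{int}C$, the data have law $p^\infty$. The convergence in (ii) therefore holds under almost every DGP drawn in this way.

Under full support, older observations can replace the random draw.

**Proposition 1.** *Suppose Assumptions 1 and 2 hold and every element of $C$ has full support. Then a deterministic rule satisfies the conclusions of Theorem 2(ii)–(iii) and $G_T(D,P)\geq-9\sqrt{kT}-K$, where $K$ depends only on $C$.*

### 4.2 Impossibility for Order-Blind Rules

**Definition 4.** A rule is **order-blind** if the distribution of $R_N$ given $\omega^N$ depends only on $N$ and the empirical distribution $\Phi_N$ of $\omega^N$.

Cheng's empirical distribution method and augmented i.i.d. test are order-blind, as is maximum likelihood updating under Assumption 2. The definition allows randomization and imposes no continuity. The ratchet rule is not order-blind, and the next result shows that this is unavoidable.

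**Theorem 3.** *Suppose Assumptions 1 and 2 hold, every $C_\theta$ has nonempty interior, and these interiors cover $\operatorname{int}C$. If an order-blind rule accommodates the truth and improves in the long run, then*
$$\frac1T\sum_{N=1}^T\int_C\mathbb E_p\big[d_H(R_N,C)\big]\,dp\longrightarrow0.$$

An order-blind rule cannot tell a stable frequency from one in transit. Suppose it reports $C$ at frequency $a$ but contracts at frequency $p$, where $a$ and $p$ are interior to the same $C_\theta$. Let the marginals equal $a$ for a long time and then jump to a point $q$ just beyond $p$. As the frequency passes through $p$, the DM switches to an act that is good under $p$ but bad under $q$. There are no earlier gains to offset this loss.

A failure to learn at $a$ thus spreads through $C_\theta$, and then through every overlapping set. It must start somewhere, because some $C_\theta$ touches the boundary of $C$, and $\tau=1$ on its interior.

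### 4.3 Losses over a Finite Horizon

**Theorem 4.** *Suppose Assumptions 1 and 2 hold. Let a rule satisfy*
$$\limsup_T\frac1T\sum_{N=1}^T\mathbb E_p\big[d_H(R_N,C)\big]>0$$
*for some $p\in\operatorname{int}C$. Then there is $\kappa>0$ such that, for infinitely many $T$, some two-act problem $D$ and some i.i.d. $P\in\mathcal P$ have $G_T(D,P)\leq-\kappa\sqrt T$.*

The problem and the DGP may depend on $T$. Since this bound uses only i.i.d. processes, allowing unidentified heterogeneity does not change the optimal order of the cumulative loss.

## 5 Application: Ambiguous Nuisance Parameters

Fix $\delta\in(0,1)$ and let
$$C_\theta=(1-\delta)\theta+\delta\Delta(S),\qquad\theta\in\Delta(S).$$
For $k=2$, this is the Bernoulli model of Cheng (2026, Section 5.1). Here $C=\Delta(S)$, and every full-support $p$ is interior to $C_p$. All four theorems therefore apply.

A distribution $q$ lies in $C_\theta$ exactly when $q\geq(1-\delta)\theta$ coordinatewise. Hence
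$$I(p)=\Big\{q\in\Delta(S):\sum_s\min\{p_s,q_s\}\geq1-\delta\Big\},$$
the total variation ball of radius $\delta$. The smallest value of $q_s$ on this ball is $(p_s-\delta)^+$. Since $H(p,t)=\{q\in\Delta(S):q\geq(1-t)p\}$, every full-support $p$ has
$$\tau(p)=\min\Big\{1,\frac{\delta}{\min_sp_s}\Big\}.$$

Learning is thus possible at $p$ exactly when every outcome has frequency above $\delta$. For two outcomes with $\delta<p\leq1/2$, the identified interval is $[p-\delta,p+\delta]$, while the smallest attainable interval is
$$\Big[p-\delta,\ p+\delta\,\frac{1-p}{p}\Big].$$
This gives $[1/8,5/8]$ in the introductory example. For $0<p\leq\delta$, only $[0,1]$ is attainable, although the data exclude every probability above $2\delta$.

If $(1-\delta)\min_s\theta_s>\delta$, Theorem 2(iii) bounds the limiting ratio by $\delta/((1-\delta)\min_s\theta_s)<1$ for every sequence of nuisance parameters.

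## 6 Related Literature

The closest work is Cheng (2026), from which I take the environment, the objective criterion, and accommodation. Theorem 4 and Corollary 3 there establish the role of contractions and the impossibility for a single decision. The shape argument in my Theorem 2(i) applies that idea to limits of revised sets. The additions here are the guarantee for repeated decisions, the exact attainable sets, the necessity of using the order of the data, and the optimal order of the loss.

The proof of Theorem 1(ii) uses the perturbed-leader method of Hannan (1957) and Kalai and Vempala (2005), analyzed through a convex potential as in Abernethy et al. (2014). Nondecreasing penalties and geometric restarts are standard tools in that literature. That one sequence of forecasts can serve all expected-utility maximizers goes back to calibration (Foster and Vohra, 1997). Kleinberg et al. (2023) observe that perturbed counts give low regret in every decision problem at once, and Luo et al. (2024) obtain the optimal order $\sqrt{kT}$. Frongillo et al. (2026) and Dewasurendra (2026) study adaptation to smooth losses. These papers concern point forecasts, which need not contain the true marginal. Requiring containment is what produces the limits in Theorems 2 and 3.

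Grünwald and Halpern (2011) and Fröhlich and Williamson (2024) study calibration for sets of probabilities, and the latter also evaluate such sets through the maxmin decisions they induce. Their decision criteria are worst-case payoffs, whereas the criterion here is the true payoff relative to a benchmark. Finally, for $C=\Delta(S)$, Theorem 2 gives a payoff-based reason for the shape of Walley's (1996) predictive sets and determines the smallest possible share of hidden observations.

## Appendix A: Proofs of Results

### A.1 Proof of Theorem 1

Part (i) holds because $\lambda_N$ is adequate.

**Part (ii).** Fix $D$ and an outcome sequence. This fixes every $\lambda_N$, since adequacy does not involve $Z$. Put $f_0=c(D)$ and, for finite $\lambda_N$, define
$$\Psi_N(y)=\max_{f\in D}\Big\{(f-f_0)\cdot y-\lambda_N\big(U_C(f_0)-U_C(f)\big)\Big\},\qquad y\in\mathbb R^S.$$
This function is $1$-Lipschitz. Since $U_C(f_0)\geq U_C(f)$ on $D$, it satisfies $0\leq\Psi_N(y)\leq|y|$, and $\Psi_{N+1}\leq\Psi_N$ within a block. By (1), the chosen act $f_N=c(D,R_N)$ attains the maximum at $y_N=x_N+\sigma_NZ$.

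Consider the dates $N\leq T$ in block $b$. Those with $\lambda_N=\infty$ contribute zero gain. The others, if there are any, form an initial segment $4^b,\ldots,L$. For such a date, write $e=e_{\omega_{N+1}}$ and
$$B_N=\Psi_N(y_N+e)+\Psi_N(y_N-e)-2\Psi_N(y_N).$$
Using $f_N$ as a candidate in the maximum defining $\Psi_N(y_N-e)$ gives
$$(f_N-f_0)\cdot e\geq\Psi_N(y_N)-\Psi_N(y_N-e)=\Psi_N(y_N+e)-\Psi_N(y_N)-B_N.$$
For $N<L$, we have $y_{N+1}=y_N+e+(\sigma_{N+1}-\sigma_N)Z$, so
$$\Psi_N(y_N+e)\geq\Psi_{N+1}(y_{N+1})-(\sigma_{N+1}-\sigma_N)|Z|.$$
Sum over $N$, using $\Psi_L\geq0$ and $\Psi_{4^b}(y_{4^b})\leq2^b+\sigma_{4^b}|Z|$. This yields
$$\sum_{N=4^b}^L(f_N-f_0)\cdot e_{\omega_{N+1}}\geq-2^b-\sigma_L|Z|-\sum_{N=4^b}^LB_N.\tag{A.1}$$

To bound $\mathbb EB_N$, let $s=\omega_{N+1}$ and condition on all coordinates of $Z$ except $Z_s$. Then $y_N=y^0+ue_s$, with $u$ uniform on $[0,\sigma_N]$. The function
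$$d(u)=\Psi_N(y^0+ue_s)-\Psi_N(y^0+(u-1)e_s)$$
takes values in $[-f_0(s),1-f_0(s)]$. The conditional mean of $B_N$ is therefore
$$\frac1{\sigma_N}\int_0^{\sigma_N}\big(d(u+1)-d(u)\big)\,du=\frac1{\sigma_N}\int_0^1\big(d(u+\sigma_N)-d(u)\big)\,du\leq\frac1{\sigma_N}.$$
Now $\mathbb E|Z|=k/2$ and $\sum_{N=4^b}^L1/\sigma_N\leq2\sqrt{km_L}$. So the expected loss in the block is at most $2^b+\frac52\sqrt{km_L}$, where $m_L\leq\min\{4^{b+1},T\}$.

Over the blocks with $4^b\leq T$, the terms $2^b$ sum to at most $2\sqrt T$, and the terms $\sqrt{m_L}$ sum to at most $3\sqrt T$. The total expected loss is at most
$$2\sqrt T+\tfrac{15}2\sqrt{kT}\leq9\sqrt{kT}.$$
Finally, average over outcome sequences. The conditional mean of $e_{\omega_{N+1}}$ given $(\omega^N,Z)$ is $P_{N+1}$, which proves (ii).

**Part (iii).** The case $t=1$ is trivial, so let $t<t'<1$. Let $p_N(z)$ be $x_N+\sigma_Nz$ divided by its norm. Uniformly in $z\in[0,1]^S$,
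$$|p_N(z)-x_N/m_N|\leq2\sqrt{k/m_N}\longrightarrow0.\tag{A.2}$$

I claim that, for all large $N$ and all $z$, we have $p_N(z)\in C$ and $Q_N\subseteq H(p_N(z),t')$. Otherwise, take a subsequence of failures $(N,z_N)$ along which $(x_N/m_N,Q_N)\to(p,Q)$. By hypothesis, $p\in\operatorname{int}C$ and $Q\subseteq H(p,t)\subset\operatorname{int}H(p,t')$. By (A.2), $p_N(z_N)\to p$, so $H(p_N(z_N),t')$ is a vanishing translation of $H(p,t')$. Both assertions then hold far along the subsequence, a contradiction.

Since $|x_N+\sigma_Nz|\leq m_N+\sqrt{km_N}$, the number
$$\lambda_N'=\frac{t'}{1-t'}\big(m_N+\sqrt{km_N}\big)$$
is adequate for all large $N$. It increases within blocks, so $\lambda_N\leq\lambda_N'$ in all late blocks. Hence $t_N\leq\lambda_N'/(m_N+\lambda_N')\to t'$. Let $t'\downarrow t$. ∎

### A.2 Proof of Theorem 2

Accommodation is a pointwise asymptotic requirement, with no uniformity over DGPs. The following lemma shows that it nevertheless forces coverage of the identified set.

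**Lemma A.1.** *Suppose a rule accommodates the truth, $p\in\operatorname{int}C$, and $q\in I(p)$. Then $\mathbb P_p(q\notin R_N)\to0$.*

*Proof.* Choose $\theta$ with $p,q\in C_\theta$, and let $E_N=\{q\notin R_N\}$. Suppose $\mathbb P_p(E_N)\geq2\alpha>0$ along a subsequence. Pass to a further subsequence along which $\mathbf 1_{E_N}$ converges weakly in $L^2(\mathbb P_p)$ to some $Y$. Then $\mathbb E_pY\geq2\alpha$.

The point $p$ has full support, so we may define $\ell_N=q(\omega_{N+1})/p(\omega_{N+1})$. The variables $\ell_N-1$ are uniformly bounded and orthogonal, and thus converge weakly to zero.

Choose $N_1<N_2<\cdots$ from the subsequence inductively, writing $L_0=1$ and $L_i=\ell_{N_1}\cdots\ell_{N_i}$. Given $\mathbb E_p[YL_i]>\alpha$, the two weak convergences allow us to take $N_{i+1}$ so large that
$$\mathbb E_p[\mathbf 1_{E_{N_{i+1}}}L_i]>\alpha\qquad\text{and}\qquad\mathbb E_p[YL_i\ell_{N_{i+1}}]>\alpha.$$

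Let $P\in C_\theta^\infty$ have marginal $q$ at the experiments $N_i+1$ and marginal $p$ elsewhere. The law of $(\omega^{N_{i+1}},\xi)$ under $P$ has density $L_i$ with respect to its law under $p^\infty$. Hence $\mathbb P_P(E_{N_{i+1}})>\alpha$ for every $i$. With probability at least $\alpha$, infinitely many of these events occur. On each of them the true next marginal is excluded, contradicting accommodation. ∎

**Part (i).** Fix $p\in\operatorname{int}C$. Let $\mu_T$ be the average of the laws of $R_1,\ldots,R_T$ under $p^\infty$, and let $\mu$ be any weak limit point. Since $\mathcal K$ is compact and the integrand in (i) is continuous, it suffices to show that each $R$ in the support of $\mu$ equals $H(p,t)$ for some $t\geq\tau(p)$.

For each $q\in I(p)$, the closed set $\{R':q\in R'\}$ has $\mu$-measure one by Lemma A.1. Thus $I(p)\subseteq R$, and in particular $p\in R$.

Call $f\in\mathbb R^S$ *normalized* if $f\cdot p=1$ and $U_C(f)=0$. Because $p$ is interior, every nonconstant vector is a positive affine transformation of a normalized one. Also, $U_R(f)\in[0,1]$ for normalized $f$.

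Suppose $U_R(g)>U_R(f)+\eta$ for some normalized $f,g$ and some $\eta>0$. In the problem $\{f+\eta,g\}$, the benchmark is $f+\eta$, and each choice of $g$ loses $\eta$ under $p$. The DM chooses $g$ on an open neighborhood of $R$, which has positive $\mu$-measure. The average loss is then bounded away from zero along the subsequence defining $\mu$. After rescaling payoffs into $[0,1]$, this contradicts long-run improvement.

So $U_R$ takes a single value $1-t$ on normalized vectors. By (1), $R=H(p,t)$. The inclusion $I(p)\subseteq R$ gives $t\geq\tau(p)$.

**Parts (ii) and (iii).** Long-run improvement follows from Theorem 1(ii). Let $P\in C_\theta^\infty$, and let $\bar P_N\in C_\theta$ be the average marginal over the window. Hoeffding's inequality and $m_N\geq\sqrt N$ give
$$\mathbb P_P\big(|x_N/m_N-\bar P_N|>m_N^{-1/3}\big)\leq2k\exp(-2N^{1/6}/k^2).$$
By the Borel–Cantelli lemma, almost surely
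$$|x_N/m_N-\bar P_N|\leq m_N^{-1/3}\quad\text{for all large }N.\tag{A.3}$$
Then eventually $C_\theta\subseteq Q_N\subseteq R_N$, which proves accommodation.

Work on the event (A.3), and let $(p',Q)$ be a limit point of $(x_N/m_N,Q_N)$. Then $p'\in C_\theta$. Along the corresponding subsequence, any limit of sets qualifying in (2) belongs to the closed family of Assumption 2 and contains $p'$. It therefore lies in $I(p')$. By compactness of $\mathcal K$, all qualifying sets eventually lie within any given distance of the convex set $H(p',\tau(p'))$. Hence
$$Q\subseteq H(p',\tau(p')).$$
If $C_\theta\subset\operatorname{int}C$, Theorem 1(iii) now gives $\limsup t_N\leq\bar\tau_\theta$.

If instead $P=p^\infty$ with $p\in\operatorname{int}C$, then $p'=p$, so Theorem 1(iii) gives $\limsup t_N\leq\tau(p)$. By (A.2) and (A.3), $p_N\to p$ and eventually $I(p)\subseteq Q_N\subseteq H(p_N,t_N)$. Every limit point of $t_N$ is thus at least $\tau(p)$. This proves $R_N\to H(p,\tau(p))$.

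Finally, suppose $C_\theta\subset\operatorname{int}C$ and $\bar\tau_\theta<1$. Any nonconstant act $f$ has $U_{C_\theta}(f)>U_C(f)$. Choose a constant act $w$ with
$$U_C(f)<w<(1-\bar\tau_\theta)U_{C_\theta}(f)+\bar\tau_\theta U_C(f).$$
The benchmark in $\{f,w\}$ is $w$. Since $\operatorname{dist}(p_N,C_\theta)\to0$, equation (1) shows that almost surely the DM chooses $f$ at all late dates. Each such choice gains at least $U_{C_\theta}(f)-w>0$. Bounded convergence completes the proof. ∎

### A.3 Proof of Proposition 1

By compactness, all coordinates of all points of $C$ lie in $[\gamma,1-\gamma]$ for some $\gamma>0$. Fix an outcome $s$. In block $b$, replace $Z$ by a vector $Z^b$ whose coordinates each have $4b$ binary digits. Each digit is the parity of the number of occurrences of $s$ in a separate batch of $2^b$ observations among the first $4^b-2^b$. In the finitely many blocks with too few observations, set $Z^b=0$.

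The digits are independent, and each equals one with probability within $\frac12(1-2\gamma)^{2^b}$ of $\frac12$. Hence $Z^b$ can be coupled with a uniform $Z$ so that $\mathbb E|Z^b-Z|=O(16^{-b})$, with a constant depending only on $k$ and $\gamma$.

Condition on the observations after the first $4^b-2^b$. These are independent of $Z^b$ and, under (2), determine all $x_N$ and $\lambda_N$ in the block. Inequality (A.1) holds for every value of $Z$. Its right side is Lipschitz in $Z$ with constant at most $\sigma_L+4\sum_N\sigma_N=O(8^b)$.

The replacement therefore adds $O(2^{-b})$ to the bound on the block's expected loss, and these terms are summable. The remaining arguments for Theorem 1(iii) and Theorem 2(ii)–(iii) are uniform in the perturbation, so they apply unchanged. ∎

### A.4 Proof of Theorem 3

Let $\nu_n$ be the law of $R_N$ given the full-sample count vector $n$, where $|n|=N$. Let $J_m=\binom{m+k-1}{k-1}$ be the number of count vectors of size $m$. Normalize volume so that $\Delta(S)$ has volume one. For a count vector $v$ of size $m$ and a Borel set $A\subseteq\Delta(S)$, the Dirichlet integral gives
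$$\int_A\frac{m!}{\prod_sv_s!}\prod_sq_s^{v_s}\,dq=\frac{\operatorname{Dir}_{v+\mathbf 1}(A)}{J_m}.\tag{A.4}$$
The Dirichlet law here has mean $(v+\mathbf 1)/(m+k)$ and coordinate variances at most $1/(m+k+1)$. It thus concentrates around $v/m$, uniformly in $v$, as $m\to\infty$.

**Step 1: A limit of the rule.** Draw $\tilde p$ uniformly from $\Delta(S)$ and, independently, $N$ uniformly from $\{1,\ldots,T\}$. Generate data from $\tilde p^\infty$, and let $\pi_T$ be the law of $(N/T,\Phi_N,R_N)$. By (A.4),
$$\pi_T(E)=\frac1T\sum_{N=1}^T\frac1{J_N}\sum_{|n|=N}\nu_n\{R:(N/T,n/N,R)\in E\}.\tag{A.5}$$
Let $\pi_{T_i}\to\pi$ be any weakly convergent subsequence, and write $(u,p,R)$ for the coordinates. Since $\mathbb E|\Phi_N-\tilde p|\to0$, the laws of $(N/T_i,\tilde p,R_N)$ also converge to $\pi$. In particular, $u$ and $p$ are uniform under $\pi$. As $\partial C$ has volume zero, it suffices to prove
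$$\pi(p\in\operatorname{int}C,\ R\neq C)=0.$$

Let $\varphi\geq0$ be continuous and vanish outside $\operatorname{int}C$. Theorem 2(i) and dominated convergence imply
$$\int\varphi(p)\min_{t\in[0,1]}d_H(R,H(p,t))\,d\pi=0.$$
So, $\pi$-almost surely on $\{p\in\operatorname{int}C\}$, the set $R$ is a contraction centered at $p$.

Call an open set $V\subseteq\operatorname{int}C$ *idle* if $\pi(p\in V,R\neq C)=0$. Some $C_\theta$ meets $\partial C$. On its interior $\tau=1$, since $H(p,t)\subset\operatorname{int}C$ for $t<1$. The preceding argument, with $d_H(R,C)$ in place of the minimum and $\varphi$ vanishing outside $\operatorname{int}C_\theta$, shows that this interior is idle.

Steps 2–4 prove the following claim: *if $\operatorname{int}C_\theta$ contains a nonempty idle set, then it is idle.*

The claim implies the theorem. The union of all idle sets is nonempty, and it is idle because a countable subfamily has the same union. By the claim, each $\operatorname{int}C_\theta$ is contained in this union or disjoint from it. These interiors cover the connected set $\operatorname{int}C$, so the union is all of $\operatorname{int}C$.

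**Step 2: A decision problem and a random DGP.** Suppose $V\subseteq\operatorname{int}C_\theta$ is nonempty and idle, but $\operatorname{int}C_\theta$ is not idle. Then the support of $\pi$ contains a point $(u_1,p_1,R^*)$ with $0<u_1<1$, $p_1\in\operatorname{int}C_\theta$, and $R^*=H(p_1,t)$ for some $t<1$.

Choose $a\in V\setminus\{p_1\}$. Then choose $q\in\operatorname{int}C_\theta$ and $u_0\in(0,u_1)$ such that
$$u_1p_1=u_0a+(u_1-u_0)q.\tag{A.6}$$
This is possible with $u_0$ small. Since $q\neq p_1$, some $h\in\mathbb R^S$ has $h\cdot p_1>0>h\cdot q$.

Put $f=(\beta-1)h$ and $g=\beta h$. The gap $\varepsilon=U_C(f)-U_C(g)$ is continuous in $\beta$, negative at $\beta=0$, and positive at $\beta=1$. Choose $\beta$ so that $\varepsilon$ is positive and small enough to give
$$U_{R^*}(g)-U_{R^*}(f)=(1-t)h\cdot p_1-t\varepsilon>0.$$
Let $D=\{f,g\}$, suppressing the rescaling into $[0,1]$. Its benchmark is $f$, and $g-f=h$.

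Choose a closed ball $B\subseteq C_\theta$ with center $q$ and radius $r>0$ on which $h\cdot q'\leq-\eta<0$. By (A.6) and continuity, we can also choose:

- closed balls $A\subset\operatorname{int}A'$ and $A'\subset V$, centered at $a$ with positive radii;
- an open neighborhood $O\subset(0,1)\times\Delta(S)$ of $(u_1,p_1)$ on which $u-u_0$ is positive and bounded away from zero,

such that
$$\Big|\frac{up-u_0a'}{u-u_0}-q\Big|<\frac r3\qquad\text{for all }(u,p)\in O,\ a'\in A'.\tag{A.7}$$

Put $T_0=0$ and $L_i=\lfloor u_0T_i\rfloor$. Thin the subsequence so that $T_{i-1}/T_i\to0$ and $L_i>T_{i-1}$. Draw $a_i$ uniformly from $A$ and $q_i$ uniformly from $B$, all independently, and define
$$P_j=\begin{cases}a_i,&T_{i-1}<j\leq L_i,\\q_i,&L_i<j\leq T_i.\end{cases}$$
Every realization lies in $C_\theta^\infty$. Probabilities below include this draw.

**Step 3: The DM rarely chooses $g$ before $L_i$.** The dates below $\sqrt{T_{i-1}T_i}$ number $o(T_i)$. Uniformly over $\sqrt{T_{i-1}T_i}\leq N\leq L_i$, we have $T_{i-1}/N\to0$. Chebyshev's inequality then gives $\mathbb P(\Phi_N\in A')\to1$, uniformly over these dates.

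Condition on the first $T_{i-1}$ observations and apply (A.4). For large $i$, each count vector at such a date has probability at most
$$\frac1{\operatorname{vol}(A)J_{N-T_{i-1}}}\leq\frac2{\operatorname{vol}(A)J_N}.$$
By order-blindness and (A.5), the expected number of choices of $g$ before $L_i$ is at most
$$o(T_i)+\frac{2T_i}{\operatorname{vol}(A)}\,\pi_{T_i}\big(p\in A',\ U_R(g)\geq U_R(f)\big).$$
The event in parentheses is closed. It is $\pi$-null, because $V$ is idle and $U_C(f)>U_C(g)$. The whole bound is therefore $o(T_i)$.

**Step 4: The DM often chooses $g$ after $L_i$.** Let $(N/T_i,n/N)\in O$, so that $L_i<N<T_i$. Suppose the count vector $n'$ at date $L_i$ satisfies $n'/L_i\in A'$. By (A.7), for large $i$,
$$\Big|\frac{n-n'}{N-L_i}-q\Big|<\frac r2.$$
In particular, $n-n'$ has nonnegative entries, since $B\subseteq\Delta(S)$.

The draw $q_i$ is independent of $n'$. By (A.4), Dirichlet concentration, and $\operatorname{vol}(B)\leq1$, the conditional probability of reaching $n$ at date $N$ is at least $1/(2J_{N-L_i})$. This holds for all large $i$, uniformly over such $N,n,n'$. Since $\mathbb P(\Phi_{L_i}\in A')\to1$, the unconditional probability of $n$ is eventually at least $1/(4J_N)$.

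By (A.5), the expected number of choices of $g$ at dates $L_i\leq N<T_i$ is therefore at least
$$\frac{T_i}4\,\pi_{T_i}\big((u,p)\in O,\ U_R(g)>U_R(f)\big).$$
This event is an open neighborhood of a support point of $\pi$, so its $\pi_{T_i}$-measure has a positive lower limit. At all dates in this range, $P_{N+1}=q_i\in B$. Each choice of $g$ loses at least $\eta$, and each choice of $f$ gains nothing.

Together with Step 3, this gives $\limsup_i\mathbb E[G_{T_i}(D,P)]/T_i<0$, where the expectation is over $P$. The ratios $G_T/T$ are uniformly bounded. By Fatou's lemma, some $P\in C_\theta^\infty$ has $\liminf_iG_{T_i}(D,P)/T_i<0$. This contradicts long-run improvement and proves the claim. ∎

### A.5 Proof of Theorem 4

Use $\mu_T$ and the normalization from the proof of Theorem 2(i). By hypothesis, some limit point of $\mu_T$ has a set $R\neq C$ in its support. Separation gives a normalized $f$ with $U_R(f)>0$. This is an open condition, so there is $\alpha>0$ such that
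$$\mu_T\{R:U_R(f)>0\}\geq3\alpha$$
for infinitely many $T$. Fix a large such $T$, and let $g$ be the normalized positive affine transformation of $-f$.

The events $\{U_R(f)=(1+\varepsilon)U_R(g)>0\}$ are disjoint for distinct $\varepsilon>0$. Choose $\varepsilon\in(0,1/T)$ for which this event is $\mu_T$-null. We can then label $f$ and $(1+\varepsilon)g$ as $f_1$ and $f_2$ so that
$$\mu_T\{U_R(f_2)>U_R(f_1)\}\geq3\alpha/2.$$
For some $\eta\in(0,1)$, it follows that
$$\mu_T\{U_R(f_2)>U_R(f_1)+\eta\}\geq\alpha.\tag{A.8}$$
Let $D=\{f_1+\eta,f_2\}$. Since $U_C(f_1)=U_C(f_2)=0$, its benchmark is $f_1+\eta$.

The vector $f-g$ is nonconstant. Fix $v$, independent of $T$, with $\sum_sv_s=0$ and $(f-g)\cdot v=1$. For large $T$, both points $p\pm v/\sqrt T$ lie in $\operatorname{int}C$. One of them, say $p'$, satisfies
$$(f_1+\eta-f_2)\cdot p'\geq\frac1{\sqrt T}-\frac{\max_s|g_s|}T\geq\frac1{2\sqrt T}.$$

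For $N\leq T$ and any event $E$ determined by $(\omega^N,\xi)$, the Cauchy–Schwarz inequality gives
$$\mathbb P_p(E)^2\leq\mathbb P_{p'}(E)\Big(1+\sum_s\frac{(p_s-p_s')^2}{p_s'}\Big)^N\leq K\,\mathbb P_{p'}(E),$$
with $K$ independent of $T$. By (A.8) and Jensen's inequality, the expected number of choices of $f_2$ under $(p')^\infty$ is at least $\alpha^2T/K$. The expected loss is thus at least $\alpha^2\sqrt T/(2K)$.

The payoffs in $D$ are bounded independently of $T$. Rescaling them into $[0,1]$ changes this bound only by a constant factor. ∎
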